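# Nearly Tight Quadratic Bounds for Leverage-based Array Selection in Generalized Hankel Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many elements of a uniform linear array (ULA) must be active for nuclear-norm completion to interpolate a noiseless snapshot, when the elements are chosen with knowledge of the signal subspaces. Bokaei et al. gave a bound that is linear in the average leverage score $\bar\mu$ of the rank-$r$ Hankel matrix. We show that if the matrix may be formed from an arbitrary subarray window, the worst-case number is $(\bar\mu r)^2$, up to logarithmic factors. We construct non-contiguous windows and source configurations for which *every* choice of fewer than $c(\bar\mu r)^2$ elements fails. We also give a corrected sampling rule that attains this order for all windows, up to two logarithms. For some windows with $\bar\mu r=O(1)$, this rule uses $O(\log n)$ of the $n$ elements, whereas sampling in proportion to the scores needs at least $cn^{1/16}$. For the ordinary square Hankel matrix, we prove that proportional sampling succeeds with $O(\bar\mu r\log^2 n)$ elements and needs no side condition.

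**Index Terms:** Direction of arrival, matrix completion, leverage scores, generalized Hankel matrix, lower bounds.

## 1. Introduction

A standard approach to single-snapshot direction of arrival (DOA) estimation with a sparse array is to interpolate the missing ULA samples first. EMaC [2] does this by minimizing the nuclear norm of a Hankel matrix. With uniformly random elements, $O(\mu r\log^4 n)$ samples suffice, where $\mu$ is a worst-case incoherence parameter [2, 3].

For matrices without structure, the incoherence parameter disappears when entries are sampled according to their leverage scores [4]. These scores can be estimated in a preliminary phase [4, 5]. Bokaei, Razavikia, Amini and Rini [1] carried the idea to arrays by averaging the scores along anti-diagonals, so that one snapshot selects the elements for the next. Their guarantee asks for about $\bar\mu r^2\log^3 n$ elements, which replaces the largest score by the average one. It assumes that the first row and the last column have leverage at least $1/(8\log n)$.

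Neither the program nor the scores require consecutive row and column indices. Generalized Hankel matrices with segmented or random index sets are used in array processing [6], and related structures have been completed by nuclear-norm minimization [3, 7]. The scores were extended to general lifted structures in [8]. This raises the question of what the average score alone says about the required number of elements.

In this paper, we answer the question up to logarithmic factors. The average score controls the sample count for every window, but in the worst case it does so *quadratically* (Theorems 1 and 3). The lower bound holds even for a designer who knows the directions and amplitudes and may pick any elements. To our knowledge, neither bound was known. The necessity result in [4], for instance, concerns unstructured matrices and a class of random sampling schemes.

The upper bound needs a new distribution, since proportional sampling can require polynomially many elements while $\bar\mu r$ stays bounded (Theorem 4). For the contiguous window of [1], the linear law does hold. There we improve the guarantee of [1] by a factor of order at least $r\log n$ and remove its side condition (Theorem 2).

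Our lower bounds use specially built windows, so they do not contradict [1]. They concern nuclear-norm minimization and not arbitrary decoders. Our upper bounds assume exact knowledge of the signal subspaces, just as the theorem in [1] assumes exact scores.

**Notations:** $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. Inner products are conjugate-linear in the first argument, and $\mathcal P_{\mathbb X}$ is the orthogonal projector onto a subspace $\mathbb X$. We write $[a]=\{0,\dots,a-1\}$ and $A+B=\{a+b:a\in A,\,b\in B\}$. Intervals consist of integers. The letters $c,C$ and the $O(\cdot)$ notation involve only positive universal constants.

## 2. System Model

The ULA has $n\ge3$ elements, indexed by an interval $\mathcal N$. A scene with $r$ sources produces

$$y_k=\sum_{l=1}^r b_l\,{\rm e}^{-{\rm j}2\pi\tau_lk},\qquad k\in\mathcal N,$$

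with nonzero amplitudes $b_l$ and directions $\tau_l$ that are distinct modulo one. A *window* is a set $I\subset\mathbb Z$ with $I+I=\mathcal N$. It defines the generalized Hankel matrix $\mathscr H(\mathbf y)=(y_{i+j})_{i,j\in I}$. When $I$ is an interval, we call the window *contiguous* and obtain the square Hankel matrix of [1].

More generally, a *lifting* is a map $\mathscr H(\mathbf y)=\sum_k y_k\mathbf E_k$. Here the $\mathbf E_k$ are nonzero $0/1$ matrices that sum to the all-ones matrix, and each has at most one $1$ in any row or column. Both matrix dimensions are then at most $n$. Every window gives a lifting, as do Toeplitz, wrap-around and multilevel Hankel structures. Let $w_k$ be the number of ones in $\mathbf E_k$, and let $\mathbb H={\rm span}\{\mathbf E_k\}$.

Given the active set $\Omega$, the array is interpolated by

$$\min_{\mathbf g\in\mathbb C^n}\ \|\mathscr H(\mathbf g)\|_*\quad{\rm s.t.}\quad g_k=y_k\ \ (k\in\Omega).\tag{1}$$

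## 3. Proposed method

Let $\mathscr H(\mathbf y)=\mathbf U\boldsymbol\Sigma\mathbf V^{\rm H}$ be a compact SVD of rank $r\ge1$. Put $\mathbf P=\mathbf U\mathbf U^{\rm H}$, $\mathbf Q=\mathbf V\mathbf V^{\rm H}$, $\ell_i=P_{ii}$ and $\ell'_j=Q_{jj}$. For a window, if the rank equals the number of sources, then $\mathbf P$ and $\mathbf Q$ depend only on the directions and are shared by the two snapshots.

**Definition 1.** The leverage scores of [1] are $\mu_k=\frac{n}{rw_k}\max\{\|\mathbf P\mathbf E_k\|_{\rm F}^2,\|\mathbf E_k\mathbf Q\|_{\rm F}^2\}$, and $\bar\mu$ is their average. We use the rescaled quantities

$$\Lambda_k=\sum_{(i,j)\in{\rm supp}\,\mathbf E_k}(\ell_i+\ell'_j),\qquad \nu_k=\frac{\Lambda_k}{w_k},\qquad S=\sum_k\nu_k .$$

Thus $r\mu_k/n\le\nu_k\le2r\mu_k/n$ and $\bar\mu r\le S\le2\bar\mu r$. For a window the matrix is symmetric, so $\ell=\ell'$ and $S=2\bar\mu r$. We always have

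$$\Lambda_k\le2r\le S\le2n .$$

The outer inequalities follow from $\sum\ell_i=\sum\ell_j'=r$ and $\ell_i,\ell'_j\le1$. For the middle one, an $N_1\times N_2$ lifting has $\sum_k\Lambda_k=r(N_1+N_2)$ and $w_k\le\min(N_1,N_2)$.

Let $T$ be the tangent space, so that $\mathcal P_T\mathbf X=\mathbf P\mathbf X+({\rm Id}-\mathbf P)\mathbf X\mathbf Q$. Let $\mathcal G$ be the restriction of $\mathcal P_{\mathbb H}\mathcal P_T$ to $\mathbb H$. It is self-adjoint with eigenvalues between $0$ and $1$. Moreover,

$$\langle\mathbf E_k,\mathcal G\mathbf E_k\rangle=\|\mathcal P_T\mathbf E_k\|_{\rm F}^2\le\Lambda_k,\qquad {\rm tr}\,\mathcal G\le S.\tag{2}$$

The leading eigenvectors of $\mathcal G$ are the structured perturbations that (1) penalizes least. We give them their own sampling budget.

**Definition 2.** Let $\mathbb L$ be the span of the eigenvectors of $\mathcal G$ with eigenvalue above $1/(2r)$. For $\mathbf H\in\mathbb H$, put $\boldsymbol\xi(\mathbf H)=(\sqrt{\nu_k}\langle\mathbf E_k,\mathbf H\rangle)_k$. Let $\boldsymbol\Pi$ be the orthogonal projector of $\mathbb C^n$ onto $\boldsymbol\xi(\mathbb L)$. The *corrected scores* are

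$$\rho_k=S\nu_k+\omega_k,\qquad\omega_k=\Pi_{kk}.$$

By (2), $\dim\mathbb L\le2rS\le S^2$, and hence $\sum_k\rho_k\le2S^2$.

> **Algorithm 1: Array selection with corrected scores**
>
> **Input:** the projectors $\mathbf P,\mathbf Q$ of the first snapshot.
> 1. Compute $\rho_k$ from Definition 2.
> 2. Activate each element $k$ independently with probability $\min\{1,C\rho_k\log S\log n\}$.
> 3. Measure the second snapshot on the active set and solve (1).
>
> **Output:** the interpolated second snapshot.

## 4. Guarantees for perfect recovery

In this section, $\mathbf y$ is any nonzero vector, and $\Omega$ contains each $k$ independently with probability $p_k$. All proofs are in the appendices.

**Theorem 1.** *For every lifting, $\mathbf y$ is the unique solution of (1) with probability at least $1-n^{-10}$, provided that*

$$p_k\ge\min\{1,\ C\rho_k\log S\log n\}\quad\text{for all }k.$$

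*In particular, an expected number $O((\bar\mu r)^2\log S\log n)$ of elements suffices.*

The bound involves no other parameter of the structure. For the contiguous window, both the square and the correction can be dropped.

**Theorem 2.** *For the contiguous window, $\mathbf y$ is the unique solution of (1) with probability at least $1-n^{-10}$, provided that*

$$p_k\ge\min\Big\{1,\ \frac{C\mu_kr\log S\log n}{n}\Big\}\quad\text{for all }k.$$

Removing the side condition of [1] matters. With orthogonal steering vectors, every row of the $N\times N$ matrix has leverage $r/N$, so that condition requires $r\ge N/(8\log n)$.

At most the factor $\log S$ can still be removed from Theorem 2, as the Dirac comb argument of [9] shows. Take $r\mid N$ and $y_k=1_{r\mid k}$, so that $\nu_k=2r/N$. If $p_k=L\nu_k\le1/2$, all nonzero samples are missed with probability at least $4^{-4L}$. The stated success probability therefore forces $L\ge c\log n$.

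## 5. Worst-case scenarios

We present two scenarios. In both, the sources are undamped and the rank equals the number of sources.

**(i) No selection avoids the square.**

**Theorem 3.** *Let $r\ge16$ be a multiple of $8$ and let $\gamma\ge1$ be an integer. There are a ULA with $n=O((\gamma r)^8)$ elements, a window, and a scene of $r$ equal-amplitude sources with $c\gamma\le\bar\mu\le C\gamma$, such that $\mathbf y$ is not a solution of (1) for any $\Omega$ with*

$$|\Omega|<(\gamma r)^2/1024 .$$

Taking $\gamma=1$ shows that order $r^2$ elements can be necessary with a bounded average score. Taking $r=16$ shows that no bound of the form $\bar\mu f(r)\log^Cn$ holds for all windows, whatever the function $f$. On these examples, Theorem 1 is tight up to $O(\log^2S)$. The window alone causes the loss: with the contiguous window, the same scene on the same ULA has $S=O(r)$, and Theorem 2 recovers it from $O(r\log r\log n)$ elements.

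The idea is as follows. The matrix contains small blocks of high leverage. Each sample in these blocks is repeated $h$ times in a large block of low leverage, so averaging divides its score by about $h$. The copies occupy only $h$ rows. Keeping $m$ of the samples and erasing the rest therefore adds at most $h\sqrt m$ to the nuclear norm of the large block. Until $m$ is of order $h^2$, the saving in the small blocks is larger.

**(ii) Proportional sampling is not enough.**

**Theorem 4.** *For arbitrarily large $n$, there are a window and a scene of $32$ sources with $\bar\mu\le C$ and the following property. If $\Omega$ is any random set with $\Pr(k\in\Omega)\le cn^{1/16}\nu_k$ for all $k$, then with probability at least $0.9$, $\mathbf y$ is not a solution of (1).*

The column space contains a steering vector, so $\nu_k\ge1/n$. The rule $p_k=\min\{1,L\nu_k\}$ therefore needs at least $cn^{1/16}$ elements in expectation, even with exact scores. Algorithm 1 uses $O(\log n)$.

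## 6. Conclusion

We determined, up to logarithmic factors, how the average leverage score governs noiseless nuclear-norm array interpolation. About $\bar\mu r$ elements suffice for the square Hankel matrix. Over arbitrary windows, the best selection can need $(\bar\mu r)^2$ elements, and corrected scores attain this order. We have not determined the exact logarithmic factors or the effect of estimating the subspaces from noisy data.

## Appendix A. Proofs of the guarantees

We use the matrix Bernstein inequality [10, Thm. 1.6]. Let $\mathbf Z_k$ be independent zero-mean $N_1\times N_2$ matrices with $\|\mathbf Z_k\|\le R$. Suppose that $\sum\mathbb E\,\mathbf Z_k\mathbf Z_k^{\rm H}$ and $\sum\mathbb E\,\mathbf Z_k^{\rm H}\mathbf Z_k$ both have norm at most $\sigma^2$. Then

$$\Pr\Big(\Big\|\sum_k\mathbf Z_k\Big\|\ge x\Big)\le(N_1+N_2)\exp\Big(-\frac{x^2/2}{\sigma^2+Rx/3}\Big).$$

For $\mathbf H\in\mathbb H$, put $\zeta(\mathbf H)=\|\mathcal P_{T^\perp}\mathbf H\|_*$ and $\phi_0(\mathbf H)=\langle\mathbf U\mathbf V^{\rm H},\mathbf H\rangle$. A *batch* is a random index set with independent indicators $\delta_k$ of means $q_k$. We say that $\mathbf H$ *vanishes* on a set if $\langle\mathbf E_k,\mathbf H\rangle=0$ for every $k$ in it. The next lemma is a form of Gross's golfing scheme [11].

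**Lemma 1.** *Let $\Phi$ be a set of linear functionals on $\mathbb H$ that contains $\phi_0,\phi_1,\dots,\phi_d$, where $d\le n$. Put $\beta(\mathbf H)=\max_{0\le j\le d}|\phi_j(\mathbf H)|$. Assume the following.*

*(a) Every $\phi\in\Phi$ satisfies $|\phi|\le3S^2(\beta+\zeta)$, and $\beta+\zeta$ is zero only at $\mathbf H=0$.*

*(b) For each $\phi\in\Phi$, with probability at least $1-n^{-20}$ over the batch, there is $\phi'\in\Phi$ such that $|\phi|\le\frac12|\phi'|+\frac18\zeta$ on all $\mathbf H$ that vanish on the batch.*

*Let $t=\lceil\log_2(12S^2)\rceil=O(\log S)$. If $p_k\ge\min\{1,tq_k\}$ for all $k$, then $\mathbf y$ is the unique solution of (1) with probability at least $1-n^{-10}$.*

*Proof.* Couple $\Omega$ so that it contains $t$ independent batches. Starting from each $\phi_j$, apply (b) to the batches in turn. The total failure probability is at most $(n+1)tn^{-20}\le n^{-10}$. On success, every $\mathbf H$ that vanishes on $\Omega$ satisfies

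$$\beta\le\tfrac14\zeta+2^{-t}\cdot3S^2(\beta+\zeta)\le\tfrac14\beta+\tfrac12\zeta .$$

Hence $\beta\le\frac23\zeta$, and (a) gives $\zeta>0$ unless $\mathbf H=0$. The subgradient inequality for the nuclear norm now yields

$$\|\mathscr H(\mathbf y)+\mathbf H\|_*\ge\|\mathscr H(\mathbf y)\|_*-|\phi_0(\mathbf H)|+\zeta(\mathbf H)\ge\|\mathscr H(\mathbf y)\|_*+\tfrac13\zeta(\mathbf H).\qquad\blacksquare$$

In the next two proofs, $L=C\log n$ with $C$ large, and $\mathbf Z=\mathcal P_{T^\perp}\mathbf H$.

### A.1. Proof of Theorem 1

*Step 1: modulo $\mathbb L$, the samples of $\mathbf H$ are bounded functionals of $\mathbf Z$.* Let $\mathcal K$ equal $0$ on $\mathbb L$ and $\mathcal G({\rm Id}-\mathcal G)^{-1}$ on its orthogonal complement in $\mathbb H$. For $0\le\lambda\le1/(2r)$ we have $\lambda^2/(1-\lambda)^2\le2\lambda/r$. So (2) gives

$$\|\mathcal K\mathbf E_k\|_{\rm F}^2\le2\Lambda_k/r\le4 .$$

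Since $\|\mathbf E_k\|=1$, the matrices $\mathbf F_k=\mathbf E_k+\mathcal K\mathbf E_k$ satisfy $\|\mathbf F_k\|\le3$.

We have $\mathcal P_{\mathbb H}\mathbf Z=({\rm Id}-\mathcal G)\mathbf H$, and therefore

$$\mathbf H':=({\rm Id}+\mathcal K)\mathcal P_{\mathbb H}\mathbf Z=\mathbf H-\mathcal G\mathcal P_{\mathbb L}\mathbf H .$$

Thus $\mathbf H-\mathbf H'\in\mathbb L$, and $\langle\mathbf E_k,\mathbf H'\rangle=\langle\mathbf F_k,\mathbf Z\rangle$ because $\mathcal K$ is self-adjoint. Write $\boldsymbol\xi=\boldsymbol\xi(\mathbf H)$ and $\boldsymbol\Pi^\perp={\rm Id}-\boldsymbol\Pi$. Then $\boldsymbol\Pi^\perp\boldsymbol\xi=\boldsymbol\Pi^\perp\boldsymbol\xi(\mathbf H')$, which gives

$$\|\boldsymbol\Pi^\perp\boldsymbol\xi\|_2\le3\sqrt S\,\zeta,\qquad(\boldsymbol\Pi^\perp\boldsymbol\xi)_k=\langle\mathbf R_k,\mathbf Z\rangle,\qquad\mathbf R_k:=\sum_l\overline{\Pi^\perp_{kl}}\sqrt{\nu_l}\,\mathbf F_l.\tag{3}$$

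By Cauchy–Schwarz and $\sum_l|\Pi_{kl}|^2=\omega_k$,

$$\|\mathbf R_k\|\le3\sqrt{\nu_k}+3\sqrt{S\omega_k}\le6\sqrt{S\rho_k}.\tag{4}$$

Since $\boldsymbol\Pi^\perp$ and its conjugate are contractions, $\sum_k\|\mathbf R_k\mathbf x\|_2^2\le\sum_l\nu_l\|\mathbf F_l\mathbf x\|_2^2$ for every $\mathbf x$. The same holds for the adjoints. Hence

$$\Big\|\sum_k\mathbf R_k^{\rm H}\mathbf R_k\Big\|\le9S,\qquad\Big\|\sum_k\mathbf R_k\mathbf R_k^{\rm H}\Big\|\le9S.\tag{5}$$

*Step 2: condition (a).* Let $\Phi$ consist of the functionals $\langle\mathbf a,\boldsymbol\xi\rangle$ with $|a_k|\le\sqrt{\rho_k/S}$ for all $k$. From $|(\mathbf U\mathbf V^{\rm H})_{ij}|\le\sqrt{\ell_i\ell_j'}$ we get $|\langle\mathbf E_k,\mathbf U\mathbf V^{\rm H}\rangle|\le w_k\nu_k/2$. So $\phi_0$ has this form with $|a_k|\le\sqrt{\nu_k}/2$, and it belongs to $\Phi$.

Let $\mathbf e_1,\dots,\mathbf e_d$ be an orthonormal basis of the range of $\boldsymbol\Pi$, so $d\le\min(n,S^2)$. The $k$th coordinate of each $\mathbf e_j$ has modulus at most $\sqrt{\omega_k}$. Hence $\phi_j=\langle\mathbf e_j,\boldsymbol\xi\rangle/\sqrt S$ belongs to $\Phi$. By (3),

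$$\|\boldsymbol\xi\|_2\le S^{3/2}\beta+3\sqrt S\,\zeta .$$

Every admissible $\mathbf a$ has $\|\mathbf a\|_2\le\sqrt{2S}$, and $S\ge2$. This gives the inequality in (a).

If $\beta=\zeta=0$, then $\boldsymbol\xi=0$, so $\mathbf H$ is a combination of the $\mathbf E_k$ with $\nu_k=0$. These lie in $T^\perp$ by (2), whence $\mathbf H=\mathbf Z=0$.

*Step 3: condition (b).* Take $q_k=\min\{1,L\rho_k\}$. Put $z_k=(1-\delta_k/q_k)a_k$, with $z_k=0$ if $\rho_k=0$. If $\mathbf H$ vanishes on the batch, then

$$\langle\mathbf a,\boldsymbol\xi\rangle=\langle\mathbf z,\boldsymbol\xi\rangle=\langle\boldsymbol\Pi\mathbf z,\boldsymbol\xi\rangle+\Big\langle\sum_kz_k\mathbf R_k,\mathbf Z\Big\rangle.\tag{6}$$

The $z_k$ are independent with mean zero, and they vanish when $q_k\in\{0,1\}$. In the other cases,

$$|z_k|\le\frac1{L\sqrt{S\rho_k}},\qquad\mathbb E|z_k|^2\le\frac1{LS}.$$

By (4) and (5), Bernstein's inequality applies to $\sum z_k\mathbf R_k$ with $R=6/L$ and $\sigma^2=9/L$. Since $|\Pi_{lk}|\le\sqrt{\omega_l\omega_k}$, it also applies to each scalar $(\boldsymbol\Pi\mathbf z)_l$, with $R=\sqrt{\omega_l/S}/L$ and $\sigma^2=\omega_l/(LS)$. Except with probability $4n{\rm e}^{-cL}\le n^{-20}$, we obtain

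$$\Big\|\sum_kz_k\mathbf R_k\Big\|\le\tfrac18,\qquad|(\boldsymbol\Pi\mathbf z)_l|\le\tfrac12\sqrt{\omega_l/S}\quad\text{for all }l.$$

Then (6) gives (b) with $\phi'=\langle2\boldsymbol\Pi\mathbf z,\boldsymbol\xi\rangle$. Lemma 1 completes the proof. $\blacksquare$

### A.2. Proof of Theorem 2

Translate so that $I=[N]$. Let $\Phi=\{\langle\mathbf X,\cdot\rangle:\mathbf X\in T,\ \|\mathbf X\|\le1\}$, which contains $\phi_0$.

*Step 1: condition (a).* Let $\mathbf H_1,\dots,\mathbf H_d$ be an orthonormal eigenbasis for the eigenvalues $\lambda_j>1/2$ of $\mathcal G$. By (2), $d\le2S$. The functionals $\phi_j=\langle\mathcal P_T\mathbf H_j,\cdot\rangle=\lambda_j\langle\mathbf H_j,\cdot\rangle$ belong to $\Phi$. Since $\langle\mathbf H,({\rm Id}-\mathcal G)\mathbf H\rangle=\|\mathbf Z\|_{\rm F}^2\le\zeta^2$, we get

$$\|\mathbf H\|_{\rm F}^2\le8S\beta^2+2\zeta^2 .$$

Every admissible $\mathbf X$ has $\|\mathbf X\|_{\rm F}\le\sqrt{2r}\le\sqrt S$, so (a) follows.

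*Step 2: anti-diagonal sums.* Fix an admissible $\mathbf X$ and put $\sigma_k=\langle\mathbf E_k,\mathbf X\rangle$. Indices with $\Lambda_k=0$ have $\sigma_k=0$ and are omitted below.

Write $\mathbf X=\mathbf X'+\mathbf X''$, with $\mathbf X'=\mathbf P\mathbf X$ and $\mathbf X''=({\rm Id}-\mathbf P)\mathbf X\mathbf Q$. Row $i$ of $\mathbf X'$ has squared norm at most $\ell_i$. Column $j$ of $\mathbf X''$ has squared norm at most $\ell_j'$. With the convention $0/0=0$, define

$$\eta_{ij}=|X'_{ij}|^2/\ell_i+|X''_{ij}|^2/\ell'_j .$$

These numbers sum to at most $2a$ on any square submatrix of side at most $a$. By Cauchy–Schwarz, $|\sigma_k|^2\le\Lambda_k\sum_{i+j=k}\eta_{ij}$. The anti-diagonals with $w_k\le4a$ lie in two corner squares of side at most $4a$. Therefore

$$\sum_{k:\ a\le w_k\le4a}\frac{|\sigma_k|^2}{w_k\Lambda_k}\le16.\tag{7}$$

We now move each sum to the middle of its anti-diagonal. This separates the length scales, in the spirit of the dyadic description of trace-class Hankel operators [12]. Call the $x$th entry of anti-diagonal $k$ *central* if $\min(x,w_k+1-x)\ge w_k/4$. More than half of the entries are central. Let $\mathbf B_k$ spread total mass one uniformly over them, so its entries are at most $2/w_k$.

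If $\mathbf B_k$ meets row $i$, then $a\le w_k\le4a$ for $a=i+1$ or for $a=N-i$. The same holds for columns. So for each row or column, (7) gives

$$\sum_{k:\ \mathbf B_k\text{ meets it}}\frac{|\sigma_k|^2}{w_k\Lambda_k}\le32.\tag{8}$$

*Step 3: condition (b).* Take $q_k=\min\{1,L\nu_k\}$ and set

$$\mathbf Y_1=\sum_{|\sigma_k|>1024\Lambda_k}\sigma_k\mathbf B_k,\qquad\mathbf Y_2=\sum_{|\sigma_k|\le1024\Lambda_k}\Big(1-\frac{\delta_k}{q_k}\Big)\sigma_k\mathbf B_k .$$

In the first sum, $|\sigma_k|\le|\sigma_k|^2/(1024\Lambda_k)$. By (8), all absolute row and column sums of $\mathbf Y_1$ are at most $1/16$, so $\|\mathbf Y_1\|\le1/16$.

In the second sum, the terms with $q_k=1$ vanish, and the others have norm at most $2048/L$. Both variance matrices are diagonal, and by (8) their entries are at most $128/L$. Bernstein's inequality gives $\|\mathbf Y_2\|\le1/16$ with probability at least $1-n^{-20}$.

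The matrix $\mathbf Y=\mathbf Y_1+\mathbf Y_2$ has the same sum as $\mathbf X$ on every anti-diagonal outside the batch. So if $\mathbf H$ vanishes on the batch,

$$\langle\mathbf X,\mathbf H\rangle=\langle\mathcal P_T\mathbf Y,\mathbf H\rangle+\langle\mathbf Y,\mathbf Z\rangle .$$

As $\|\mathbf Y\|\le1/8$ and $\|\mathcal P_T\mathbf Y\|\le2\|\mathbf Y\|$, condition (b) holds with $\phi'=\langle2\mathcal P_T\mathbf Y,\cdot\rangle$. Lemma 1 and $\nu_k=2r\mu_k/n$ complete the proof. $\blacksquare$

## Appendix B. Proofs of the lower bounds

### B.1. The window

Let $q=8s$ with $s\ge2$, let $D$ be a positive multiple of $q$, and put $W=160D^2$. For $1\le t\le s$, let $A_t,B_t\subset q\mathbb Z\cap[0,D]$ have at least two elements each. Define

$$\Sigma=\bigcup_t(A_t+B_t)\subset[0,2D],\qquad\mathbb Z'=\{i:i\not\equiv2\ ({\rm mod}\ 4)\},\qquad u_t=4t-2 .$$

The window $I$ is the union of four parts.

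- **Core:** the sets $A'_t=10Dt+u_t+A_t$ and $B'_t=-10Dt-u_t+B_t$, for $1\le t\le s$.
- **Ballast:** the set $A'_0=10D(s+1)+u_1+(q\mathbb Z\cap[0,D])$.
- **Fillers:** for each $k\notin\Sigma$ with $|k|<3D$, the two points $10Dt_k+\epsilon_k$ and $-10Dt_k+k-\epsilon_k$. The $t_k\in[s+2,7D]$ are distinct. We take $\epsilon_k=0$ if $k\in\mathbb Z'$, and $\epsilon_k=1$ otherwise.
- **Bulk:** the set $\mathbb Z'\cap(J_1\cup J_2\cup J_3)$, where $J_1=[W,2W-3D]$, $J_2=[-6W,-2W]$ and $J_3=[6W+3D,11W]$.

Fillers and bulk lie in $\mathbb Z'$. The $2s$ residues $\pm u_t$ are distinct modulo $q$ and lie outside $\mathbb Z'$. Hence each of $A_1'\cup A_0'$, $B'_1$, and $A_t',B_t'$ for $t\ge2$ is an entire residue class of $I$ modulo $q$.

**Lemma 2.** *(i) $I+I=[-12W,22W]$, so $n=34W+1$.*

*(ii) For $i,j\in I$, we have $i+j\in\Sigma$ exactly when one point is in $A'_t$ and the other is in $B'_t$, for some $t\ge1$.*

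*(iii) Every core or ballast point $i$ satisfies $\sum_{j\in I:\ i+j\notin\Sigma}1/w_{i+j}\le106$.*

*Proof.* We have

$$J_2+J_2=[-12W,-4W],\qquad J_1+J_2=[-5W,-3D],\qquad J_2+J_3=[3D,9W],$$
$$J_1+J_3=[7W+3D,13W-3D],\qquad J_3+J_3=[12W+6D,22W],$$

and $J_1+J_1\subset J_2+J_3$. The endpoints of $J_1,J_2,J_3$ are multiples of $4$, and $\{0,1,3,4\}+\{0,1,3,4\}=[0,8]$. So intersecting with $\mathbb Z'$ loses no sums. The sums of two bulk points are thus exactly the $k\in[-12W,22W]$ with $|k|\ge3D$. The core and the fillers supply the remaining $k$.

Each non-bulk point is within $3D$ of its centre $10Dt$, where $0<|t|\le7D$. It therefore has modulus at most $W/2$. In particular $I\subset[-6W,11W]$, which proves (i).

Two non-bulk points whose centres are not opposite have a sum with $4D\le|k|\le W$. A bulk point and a non-bulk point have a sum in $[-7W,-W/2]\cup[W/2,12W]$. Opposite fillers sum outside $\Sigma$, and the ballast has no opposite points. This proves (ii).

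For (iii), let two of the intervals $J_1,J_2,J_3$ (possibly equal) have length at least $\lambda$, where $4\mid\lambda$. Let $k$ lie in their sum, at distance at least $\lambda$ from its ends. Then at least $\lambda$ consecutive $i$ in the first interval have $k-i$ in the second. At least two of any four consecutive $i$ satisfy $i,k-i\in\mathbb Z'$, so $w_k\ge\lambda/2$.

Taking $\lambda=D$ gives $w_k\ge D/2$ for $4D\le|k|\le W$. Taking $\lambda=W/4$ gives $w_k\ge W/8$ on $[-7W,-W/2]\cup[W/2,12W]$. There are at most $13D$ non-bulk points and at most $10W$ bulk points. The sum in (iii) is therefore at most $26+80$. $\blacksquare$

### B.2. The scenes and their scores

*Scene A* is $y_k=1_{q\mid k}$. It consists of $q$ sources, with $\tau_l=l/q$ and $b_l=1/q$.

*Scene B* is $y_k=1_{q\mid k}\sin(\theta k)/\theta$ for a small $\theta>0$. It consists of $2q$ sources in nearly collocated pairs.

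Let $I_u$ be the residue class $u$ of $I$ modulo $q$. Each class has at least two points. For any vector supported on $q\mathbb Z$, the lifted matrix is, up to permutations, the direct sum of its blocks $I_u\times I_{-u}$.

In Scene A these blocks are all-ones. So the rank is $q$, and $\ell_i=1/|I_u|$ for $i\in I_u$.

In Scene B, for small $\theta$, each block has rank two, with column space spanned by $\cos(\theta i)$ and $\sin(\theta i)/\theta$. So the rank is $2q$. As $\theta\to0$, the leverage of $i\in I_u$ tends to the positive number

$$\max_{f\ne0\text{ affine}}\ |f(i)|^2\Big/\sum_{x\in I_u}|f(x)|^2 .$$

Fix $\theta$ so small that each $\ell_i$ is at most twice its limit and that $k/2\le y_k\le k$ on $\Sigma$. Suppose $I_u$ contains a progression of step $q$ with $K\ge2$ terms, whose midpoint is within $q\Delta$ of $i$. Restricting the denominator to this progression gives

$$\ell_i\le2\Big(\frac1K+\frac{12\Delta^2}{K^3-K}\Big)=O\Big(\frac1K+\frac{\Delta^2}{K^3}\Big).\tag{9}$$

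The class of any $i\in I\cap\mathbb Z'$ contains a progression of $4W/q$ terms in $J_2$, and $I$ has diameter $17W$. In both scenes, such an $i$ thus has $\ell_i=O(q/W)$. Now use $\nu_k=\frac2{w_k}\sum_{i\in I\cap(k-I)}\ell_i$, Lemma 2(iii), and $\sum_i\ell_i=r$. They give

$$\sum_{k\notin\Sigma}\nu_k\le2n\cdot O(q/W)+212r=O(r).\tag{10}$$

### B.3. A competing solution

Given $\Omega$, let $\mathbf g$ equal zero on $\Sigma\setminus\Omega$ and equal $\mathbf y$ elsewhere. It is feasible for (1). Let $\mathbf G_t=(g_{a+b})$ and $\mathbf M_t=(y_{a+b})$, both indexed by $A_t\times B_t$.

By Lemma 2(ii), the only blocks that can change are $A'_t\times B'_t$ for $t\ge2$, the block $(A'_1\cup A'_0)\times B'_1$, and their transposes. In the block containing the ballast, the ballast rows are unchanged and form a submatrix of the old block. The nuclear norm of that block therefore grows by at most $\|\mathbf G_1\|_*$. It follows that

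$$\tfrac12\big(\|\mathscr H(\mathbf g)\|_*-\|\mathscr H(\mathbf y)\|_*\big)\le\|\mathbf G_1\|_*+\sum_{t=2}^s\big(\|\mathbf G_t\|_*-\|\mathbf M_t\|_*\big).\tag{11}$$

### B.4. Proof of Theorem 3

Use Scene A with $q=r=8s$. Put $h=\gamma s$, $v=\gamma h$, $K=(s-1)v^2$ and $D=q(K+h)$. Then $sv=h^2$ and $D\le8h^4$, so $n=O((\gamma r)^8)$. Choose

$$A_1=q[h],\qquad B_1=q[K+h],$$
$$A_t=q[v],\qquad B_t=q\big(h+(t-2)v^2+v[v]\big)\qquad(2\le t\le s).$$

The sets $A_t+B_t$ with $t\ge2$ partition $q(h+[K])$, and each element has exactly one such representation. Each element also has $h$ representations in $A_1+B_1=q[K+2h-1]=\Sigma$. Hence $w_k=2h+2$ on $q(h+[K])$.

The points of $A_t'$ and $B_t'$ with $t\ge2$ have leverage $1/v$. Their total contribution to $\sum_{k\in\Sigma}\nu_k$ is

$$K\cdot\frac{2}{2h+2}\cdot\frac2v=\frac{2(s-1)v}{h+1},$$

which lies between $\gamma s/2$ and $2\gamma s$. The points of $A_1'$ and $B_1'$ have leverage at most $1/(K+h)$, so they contribute at most $2|\Sigma|/(K+h)\le4$. Together with (10), this gives $c\gamma\le\bar\mu\le C\gamma$.

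Let $m=|\Omega|$. The $0/1$ matrix $\mathbf G_1$ has $h$ rows and at most $hm$ ones, so $\|\mathbf G_1\|_*\le h\sqrt m$. The direct sum of $\mathbf G_2,\dots,\mathbf G_s$ has at most $sv=h^2$ rows and at most $m$ ones, so its nuclear norm is also at most $h\sqrt m$. Finally, $\sum_{t\ge2}\|\mathbf M_t\|_*=(s-1)v\ge h^2/2$.

The right side of (11) is thus at most $2h\sqrt m-h^2/2$. This is negative whenever $m<h^2/16=(\gamma r)^2/1024$. $\blacksquare$

### B.5. Proof of Theorem 4

Use Scene B with $s=2$, so $q=16$ and $r=32$. For an integer $h\ge2$, put $K=h^6$, $\Delta=h^8$ and $D=2q\Delta$. Then $n$ is of order $h^{16}$. Choose

$$A_1=q[h],\quad B_1=q\big([K]\cup(\Delta+[2h])\big),\quad A_2=\{0,q\},\quad B_2=q\{\Delta+h-1,\Delta+h\}.$$

The set $\Sigma$ is the disjoint union of $\Sigma_1=q[K+h-1]$ and $\Sigma_2=q(\Delta+[3h-1])$. The three elements of $A_2+B_2$ lie in $\Sigma_2$. Each has $h$ representations in $A_1+B_1$, and hence $w_k\ge2h$.

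Applying (9) with the ballast as the progression gives $\ell_i=O(1/\Delta)$ on $A_1'$. Now apply (9) with the first $K$ points of $B_1'$ as the progression. This gives $\ell_i=O(1/K)$ on those points, and $\ell_i=O(h^{-2})$ on the other $2h$ points of $B'_1$. The four points of $A_2'\cup B_2'$ have $\ell_i\le1$. By Lemma 2(ii),

$$\sum_{k\in\Sigma_1}\nu_k=O(1),\qquad\sum_{k\in\Sigma_2}\nu_k=3h\cdot O(h^{-2})+O(1/h)=O(1/h).\tag{12}$$

Together with (10), this shows that $\bar\mu=O(1)$.

Suppose $\Pr(k\in\Omega)\le L\nu_k$ for all $k$. By (12) and Markov's inequality, with probability at least $1-O(L/h)$ the set $\Omega$ misses $\Sigma_2$ and has $m<h/4$ elements in $\Sigma_1$. On that event, $\mathbf G_2=0$ and $\|\mathbf M_2\|_*\ge q\Delta/2$. Each retained sample in $\Sigma_1$ has value at most $2qK$ and appears at most $h$ times in $\mathbf G_1$. Hence

$$\|\mathbf G_1\|_*\le2qKhm<q\Delta/2 ,$$

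and the right side of (11) is negative. For $L=cn^{1/16}$ with $c$ small, the event has probability at least $0.9$. $\blacksquare$
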